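# A Short Proof of the Data–Performance Bound for Offline Reinforcement Learning: A Perspective from Distance to the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline reinforcement learning (RL) agent cannot correct its model by interaction, so its return depends on where the batch data lie. He et al. (2025) quantify this dependence for a penalized nearest-neighbour model in a Lipschitz environment. Their bounds involve Wasserstein distances between occupancy measures and the radii of the data and the action space. We give a short, self-contained proof of their theorem with the same constants. One change of reward bounds the performance gap by the average distance from a model rollout to the data. This distance is 1-Lipschitz, and along a rollout it is at most twice the radius of the action space. These two facts give every inequality in the theorem, including the one for mixed data. They also show that its two final bounds remain true when all terms except the action radius are deleted.

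## 1 Introduction

Model-based offline RL fits a transition model to a fixed dataset and plans in it, with a penalty wherever the model is unreliable. MOPO (Yu et al. 2020) controls the resulting loss by the expected penalty. To decide which data to collect, one needs a bound in terms of the data themselves. The main theorem of He et al. (2025) provides such a bound and motivates their method of unsupervised data generation (UDG).

Their derivation starts from a telescoping lemma, bounds its summand by an integral probability metric, and invokes the MOPO theorem. It then compares the occupancy measures of the optimal and behavioural policies inside the learned model, and transfers that comparison to the true dynamics. A further bound treats data collected by several policies.

Our proof works with a single function, the distance $d(s,a)$ to the dataset. The main saving comes from observing that *a model rollout can leave the data only through its actions*. Its states are data states, so $d\le 2B_{\mathcal A}$ at every step, where $B_{\mathcal A}$ is the radius of the action space. This holds however many policies collected the data.

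The note makes three contributions.

1. We prove the whole theorem from the Bellman equation and the triangle inequality, without invoking the telescoping lemma or the MOPO theorem. The behavioural policy is never run in the model, and mixtures need no argument of their own.
2. The same proof gives the bound $2CB_{\mathcal A}$, with $C$ the constant of the theorem. This is stronger than both final bounds of He et al. and requires no Wasserstein estimate.
3. As a supplement, we prove the two approximate bounds that He et al. obtain heuristically, when their Lipschitz assumption covers all stationary policies. The main proof does not use this supplement.

## 2 Related work

**Pessimistic offline RL.** Comparing policies through a pessimistic model is the principle behind MOPO and MOReL (Kidambi et al. 2020), and our chain of inequalities (6) is MOPO's. Its telescoping lemma comes from Luo et al. (2019) and is a form of the simulation lemma (Kearns and Singh 2002). We obtain the same identity by absorbing a Bellman residual into the reward. That device is also known; see Zanette, Wainwright, and Brunskill (2021) and Xie et al. (2021).

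**Distance to the dataset.** Fonteneau et al. (2010) use distances to sampled transitions to bound returns in deterministic Lipschitz systems. The closest work besides He et al. is DeepAveragers (Shrestha et al. 2021), which combines a nearest-neighbour model with a distance penalty. Its guarantee involves the worst-case distance to the data over all state-action pairs. Both papers observe that such a model outputs only stored states. We turn that observation into a pointwise bound on $d$ along rollouts.

**Earlier proofs.** We know of no proof of the theorem other than that of He et al. They defer its details to an appendix that is absent from the arXiv version available to us. Our comparisons therefore refer to the derivation and outline in their main text.

## 3 Preliminaries

Let $M=(\mathcal S,\mathcal A,T,r,p_0,\gamma)$ be a Markov decision process with deterministic dynamics $T$ and discount $\gamma\in[0,1)$. Write $x=(s,a)$ and $c=1/(1-\gamma)$. Policies are stationary and may be stochastic. As usual, all maps are measurable and all returns are well defined.

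The occupancy measure $\rho_T^\pi$ is the average of the laws of $x_t$ with weights $(1-\gamma)\gamma^t$, starting from $s_0\sim p_0$. The return is
$$\eta_M(\pi)=\mathbb E_{p_0}[V_M^\pi]=c\,\mathbb E_{\rho_T^\pi}[r].$$
Any bounded solution $f$ of the Bellman equation
$$f(s)=\mathbb E_{a\sim\pi(\cdot|s)}\big[r(s,a)+\gamma f(T(s,a))\big]\tag{1}$$
equals the value function $V_M^\pi$. Indeed, $n$ substitutions produce the first $n$ discounted rewards and a remainder of size at most $\gamma^n\|f\|_\infty$.

The Wasserstein distance $W_1(\mu,\nu)$ is the supremum of $\mathbb E_\mu[f]-\mathbb E_\nu[f]$ over 1-Lipschitz functions $f$. In this form its triangle inequality is immediate.

Given a model $\hat T$ and a penalty $u$, let $\tilde M$ be the process with dynamics $\hat T$ and reward $\tilde r=r-\gamma u$. The learner returns $\hat\pi\in\arg\max_{\pi\in\Pi}\eta_{\tilde M}(\pi)$. Here $\Pi$ may be the class of all policies or any subclass.

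## 4 Performance bounds from the distance to the data

### 4.1 The theorem and its proof

We first set out the hypotheses of He et al.

**Definition 4.1.** For a bounded Euclidean set $\mathcal K$, let $B_{\mathcal K}$ be the radius of the smallest closed ball containing it. (He et al. call this the diameter.) Any two points of $\mathcal K$ are within $2B_{\mathcal K}$ of each other.

**Assumption 4.2 (Environment).** The sets $\mathcal S$ and $\mathcal A$ are bounded and Euclidean. The map $T$ is $L_T$-Lipschitz, and $V_M^\pi$ is $L_r$-Lipschitz for each $\pi\in\Pi$. In particular, these value functions are bounded.

Let $\rho^\beta$ be the occupancy measure under $T$ of the behavioural policy. If $N$ policies collect the data, $\rho^\beta$ is a mixture of their occupancy measures $\rho_1^\beta,\dots,\rho_N^\beta$ with positive weights. Put
$$\mathcal D=\operatorname{supp}\rho^\beta,\qquad B_\beta=B_{\mathcal D},\qquad d(x)=\inf_{y\in\mathcal D}\|x-y\|.$$

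**Assumption 4.3 (Model).** The model predicts $\hat T(x)=T(y)$, where $y$ is a nearest point of $\mathcal D$ to $x$.

Like He et al., we identify the empirical data distribution with $\rho^\beta$. The cost of this convention is quantified after the proof. The two assumptions give $\|\hat T(x)-T(x)\|\le L_Td(x)$.

**Assumption 4.4 (Penalty).** For every $x$,
$$L_r\|\hat T(x)-T(x)\|\le u(x)\le L_rL_T\,d(x).$$

He et al. replace the error estimator by the model deviation itself, which is the left endpoint. We allow the whole interval, whose right endpoint can be computed from the data and the Lipschitz constants.

Fix $\pi^*\in\Pi$, for instance an optimal policy. Write $\rho^*=\rho_T^{\pi^*}$ and $\hat\rho^*=\rho_{\hat T}^{\pi^*}$, and set
$$\Delta=\eta_M(\pi^*)-\eta_M(\hat\pi),\qquad C=2c\gamma L_rL_T,$$
$$D_1=W_1(\rho^*,\hat\rho^*),\qquad D_2=W_1(\rho^\beta,\rho^*).$$

**Theorem 4.5.** *Under Assumptions 4.2–4.4,*
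$$\Delta\le C(D_1+D_2)\le 2C(D_2+B_\beta+B_{\mathcal A}).\tag{2}$$
*For data collected by $N$ policies,*
$$\Delta\le C\Big(D_2+\min_iW_1(\rho_i^\beta,\rho^*)+2B_\beta+2B_{\mathcal A}\Big).\tag{3}$$
*In both cases, moreover,*
$$\Delta\le 2CB_{\mathcal A}.\tag{4}$$

Inequalities (2) and (3) are the main theorem of He et al., their Equations (6) and (7). Inequality (4) is the strengthening.

**Proof.** If $\gamma=0$, then $C=0$ and $\eta_{\tilde M}=\eta_M$, and there is nothing to prove. Assume $\gamma>0$.

*Step 1: change the reward.* For $\pi\in\Pi$, put $V=V_M^\pi$ and define $r^\pi$ by
$$r^\pi+\gamma\,V\circ\hat T=r+\gamma\,V\circ T.\tag{5}$$
Then $V$ solves (1) with dynamics $\hat T$ and reward $r^\pi$, so $\eta_M(\pi)=c\,\mathbb E_{\rho_{\hat T}^\pi}[r^\pi]$. Since $|r^\pi-r|\le\gamma L_r\|\hat T-T\|\le\gamma u$, we have
$$\tilde r\le r^\pi\le\tilde r+2\gamma L_rL_T\,d.$$
Integrating the left inequality for $\hat\pi$ and the right one for $\pi^*$ gives
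$$\eta_M(\hat\pi)\ge\eta_{\tilde M}(\hat\pi)\ge\eta_{\tilde M}(\pi^*)\ge\eta_M(\pi^*)-C\,\mathbb E_{\hat\rho^*}[d].\tag{6}$$

*Step 2: bound $d$ on average.* The function $d$ is 1-Lipschitz and $\mathbb E_{\rho^\beta}[d]=0$. Hence
$$\mathbb E_{\hat\rho^*}[d]\le W_1(\hat\rho^*,\rho^\beta)\le D_1+D_2,$$
and (6) gives the first inequality of (2).

*Step 3: bound $d$ pointwise.* Consider the closed set
$$\mathcal G=\{s\in\mathcal S:\ d(s,a)\le 2B_{\mathcal A}\text{ for all }a\in\mathcal A\}.$$
It contains the state of every $(s,b)\in\mathcal D$, because $d(s,a)\le\|a-b\|$. Behavioural trajectories almost surely stay in $\mathcal D$, so all their states lie in $\mathcal G$. Thus $p_0(\mathcal G)=1$, and the closed set $T^{-1}(\mathcal G)$ has full $\rho^\beta$-measure and therefore contains $\mathcal D$. Every output of $\hat T$ lies in $T(\mathcal D)\subseteq\mathcal G$, so
$$d\le 2B_{\mathcal A}\qquad\hat\rho^*\text{-almost surely}.\tag{7}$$
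With (6), this proves (4). It also proves (3), whose other terms are nonnegative.

Finally, by (7), a sample of $\hat\rho^*$ is within $2B_{\mathcal A}+2B_\beta$ of every point of $\mathcal D$. Therefore
$$D_1\le D_2+W_1(\hat\rho^*,\rho^\beta)\le D_2+2B_{\mathcal A}+2B_\beta,$$
which is the second inequality of (2). ∎

**Interpretation:** On the basis of their experiments, He et al. suspect that the data radius $B_\beta$ matters little in their bound. Inequality (4) shows that it can be deleted. The Wasserstein terms in the two final bounds can be deleted too, so those bounds alone give no reason to prefer one behavioural policy to another. The useful dependence on the data lies in the first inequality of (2).

**Finite samples:** Suppose the model stores only a finite set $\mathcal D'\subseteq\mathcal D$, with every point of $\mathcal D$ within $\varepsilon$ of $\mathcal D'$. Use $\mathcal D'$ and its distance function $d'$ in Assumptions 4.3 and 4.4. Step 1 then holds with $d'\le d+\varepsilon$ in place of $d$. The estimates on $d$ in Steps 2 and 3 are unchanged, since the model still outputs points of $T(\mathcal D)$. Each upper bound on $\Delta$ therefore holds after adding $C\varepsilon$.

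### 4.2 A supplement: the approximate bounds

To motivate UDG, He et al. suppose that $D_1\approx D_2$. This leads to their approximate Equations (8) and (9):
$$\Delta\le 2CD_2,\qquad \Delta\le C\Big(D_2+\min_iW_1(\rho_i^\beta,\rho^*)\Big).$$
When $\Pi$ is unrestricted, both follow from the next result.

**Theorem 4.6.** *Let Assumptions 4.2–4.4 hold with $\Pi$ the class of all stationary stochastic policies, and let $\mathcal D$ be compact (for example, finite). Then*
$$\Delta\le C\,\mathbb E_{\rho^*}[d]\le C\,W_1(\mu,\rho^*)$$
*for every probability measure $\mu$ on $\mathcal D$, including $\rho^\beta$ and each $\rho_i^\beta$.*

The proof is in Appendix A. It lets an agent in the true environment either copy the data for free or follow $\pi^*$ for a fee. The optimal value of this problem is also the ordinary value function of some policy. It is therefore Lipschitz and can be carried over to the model.

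## 5 Examples

### 5.1 The constant in (4) is sharp

Take $\mathcal S=\mathcal A=\{0,1\}$, $s_0=0$, $\gamma>0$, and
$$T(s,a)=a,\qquad r(s,a)=(1-2\gamma)s+\gamma a.$$
For any policy, put $h=V_M^\pi(1)-V_M^\pi(0)$ and $\theta=\pi(1|1)-\pi(1|0)$. Equation (1) gives $h=1-2\gamma+\gamma\theta(1+h)$, so
$$1+h=\frac{2(1-\gamma)}{1-\gamma\theta}\in(0,2].$$
We may therefore take $L_r=L_T=1$. Since $B_{\mathcal A}=1/2$, the bound in (4) is $2c\gamma$.

Let the behavioural policy always play $0$, so that $\hat T\equiv0$, and use the exact penalty $u(s,a)=a$. Every policy has penalized return $0$. The learner may thus always play $0$, with true return $0$. Always playing $1$ earns $2\gamma$, which is a fraction $1-\gamma$ of the bound. No smaller factor than $2$ in (4) works for all $\gamma$.

### 5.2 The penalty needs an upper bound

Take one state, $\mathcal A=\{0,1\}$, $r(s,a)=a$ and $\gamma>0$. The model is exact and $C=0$. The penalty $u(s,a)=2a/\gamma$ dominates the model error, yet it makes the learner play $0$, giving $\Delta=c$. The theorem therefore cannot be read as a statement about arbitrary overestimates of the model error.

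## 6 Discussion

### 6.1 Limitations

We retain the deterministic dynamics and nearest-neighbour model of He et al. Step 3 does not apply to a neural model, which can output new states.

Assumption 4.2 is very restrictive when $\Pi$ contains all policies. Suppose two policies differ only at a non-isolated state $s$, and let $g$ be the difference of their value functions. Then $|g|\le\gamma\|g\|_\infty$ away from $s$ by (1), and also at $s$ by continuity. Hence $g=0$, and the action at $s$ is irrelevant. Theorem 4.6 is consequently of interest mainly for discrete state spaces. The proof of Theorem 4.5 does not exploit this rigidity: it allows any class $\Pi$ and uses the Lipschitz property only for $\hat\pi$ and $\pi^*$.

### 6.2 Conclusion

The theorem of He et al. follows from one change of reward and two elementary estimates on the distance to the data. The average estimate gives the Wasserstein bound. The pointwise estimate gives the remaining bounds in a stronger form, for single and mixed behavioural policies alike.

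## Appendix A: Proof of Theorem 4.6

The second inequality holds because $d$ is 1-Lipschitz and vanishes on $\mathcal D$. For the first, we may again assume $\gamma>0$.

Let $\mathcal S_{\mathcal D}$ be the projection of $\mathcal D$ to $\mathcal S$. It is compact, so the argument for $\mathcal G$ in Step 3 shows that model rollouts almost surely stay in $\mathcal S_{\mathcal D}$. Let $b$ be the policy that plays, at each $s\in\mathcal S_{\mathcal D}$, the lexicographically least $a$ with $(s,a)\in\mathcal D$. Elsewhere it plays a fixed action.

Write $\mathcal B^\pi f$ for the right side of (1), and $\tilde{\mathcal B}^\pi f$ for its analogue in $\tilde M$. These operators are monotone. They preserve bounded functions, because $\mathcal B^\pi V_M^\pi=V_M^\pi$ and $u$ are bounded. Define the fee
$$e(s)=2\gamma L_rL_T\,\mathbb E_{a\sim\pi^*(\cdot|s)}[d(s,a)]\ge0.$$
By the contraction principle, there is a bounded measurable function $F$ with
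$$F=\max\{\mathcal B^bF,\ \mathcal B^{\pi^*}F-e\}.$$

*$F$ is nearly optimal.* Iterating $F\ge\mathcal B^{\pi^*}F-e$ along true trajectories gives
$$\mathbb E_{p_0}[F]\ge\eta_M(\pi^*)-C\,\mathbb E_{\rho^*}[d].\tag{8}$$

*$F$ is Lipschitz.* Let $E=\{s:F(s)>\mathcal B^bF(s)\}$. On $E$ we have $\mathcal B^bF<F\le\mathcal B^{\pi^*}F$. Put $\lambda=0$ outside $E$ and
$$\lambda=\frac{F-\mathcal B^bF}{\mathcal B^{\pi^*}F-\mathcal B^bF}\in(0,1]\qquad\text{on }E.$$
The policy $\sigma=\lambda\pi^*+(1-\lambda)b$ satisfies $\mathcal B^\sigma F=F$. Hence $F=V_M^\sigma$, which is $L_r$-Lipschitz. This state-by-state interpolation is familiar from the geometry of value functions (Dadashi et al. 2019; Wang et al. 2022).

*The model attains at least $F$.* Let $\tau$ follow $\pi^*$ on $E$ and $b$ elsewhere. On $E$, the Lipschitz property of $F$ and the bound $u\le L_rL_Td$ give
$$F=\mathcal B^{\pi^*}F-e\le\tilde{\mathcal B}^{\pi^*}F.$$
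On $\mathcal S_{\mathcal D}\setminus E$ we have $F=\mathcal B^bF=\tilde{\mathcal B}^bF$, since $\hat T=T$ and $u=0$ on $\mathcal D$. Thus $F\le\tilde{\mathcal B}^\tau F$ throughout $\mathcal S_{\mathcal D}$. Iterating along model rollouts, and then using the choice of $\hat\pi$ and the first inequality of (6), yields
$$\mathbb E_{p_0}[F]\le\eta_{\tilde M}(\tau)\le\eta_{\tilde M}(\hat\pi)\le\eta_M(\hat\pi).$$
Together with (8), this proves the theorem. ∎
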